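\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand\cF{\mathcal F}\newcommand\cM{\mathcal M}\newcommand\cT{\mathcal T}
\newcommand\cN{\mathcal N}\newcommand\cE{\mathcal E}\newcommand\cL{\mathcal L}
\newcommand\cV{\mathcal V}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{Time-Stamped Peaceman-Rachford Splitting Converges Asynchronously for
Convex Optimization and Is Near-Optimal When Tuned to the Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
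In this paper, we show that a time-stamped Halpern variant of the semi-proximal Peaceman-Rachford (PR) splitting method solves convex optimization problems on networks asynchronously, with a penalty parameter unrelated to the delays. We assume only a Karush-Kuhn-Tucker (KKT) point and strongly convex subproblems. For any fixed lookaheads, which limit how far an agent may run ahead of its neighbors, the iterates converge under every totally asynchronous schedule. If the agents share a physical clock, the lookaheads can be chosen online so that no agent waits. A weighted KKT residual at a prescribed time $T$ is then at most $2\sum_e\tau_eR_e^2/T$, where $\tau_e$ is the largest message age and $R_e$ is the initial error on link $e$. Thus an average over the links takes the place of the slowest link. Finally, for every finite causal schedule, we determine within a factor of two the best dimension-free residual bound of any randomized method that makes boundedly many proximal calls per activation. It is the value of a linear program that packs walks in the network. Our method comes arbitrarily close to twice this value when its lookaheads are tuned to the schedule and to the numbers $R_e$.
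\end{abstract}

\section{Introduction}

Let $(\cV,\cE)$ be a finite connected simple graph with at least two vertices, called agents. Let $\mathbb Y_i$ ($i\in\cV$) and $\mathbb X_e$ ($e\in\cE$) be finite-dimensional real Hilbert spaces. Our subject is the asynchronous solution of the convex optimization problem (COP)
\begin{equation}\label{primal}
\min_{y}\ \sum_{i\in\cV}f_i(y_i)\qquad\text{s.t.}\qquad
g_e(y):=B_{ij}y_i+B_{ji}y_j-c_e=0,\quad e=\{i,j\}\in\cE,
\end{equation}
where $f_i:\mathbb Y_i\to(-\infty,+\infty]$ is proper, closed and convex, $B_{ij}:\mathbb Y_i\to\mathbb X_e$ is linear, and $c_e\in\mathbb X_e$. A single edge gives the two-block COP of Chen, Sun, Yuan, Zhang and Zhao \cite{EPR}. The constraints $y_i=y_j$ give consensus optimization. A multi-block constraint $\sum_iB_iy_i=c$ is represented by a star whose center holds the indicator function of $\{z\mid\sum_iz_i=c\}$.

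Fix $\sigma>0$ and self-adjoint positive semidefinite operators $\cT_i$ on $\mathbb Y_i$. Let $\cN_i$ consist of the neighbors of $i$, together with $i$ itself if $\cT_i\ne0$. Set
\[
G_{ij}(y_i):=\sqrt\sigma\,(B_{ij}y_i-c_e/2)\quad(e=\{i,j\}),\qquad G_{ii}(y_i):=\sqrt{\cT_i}\,y_i .
\]
We call a pair $\alpha=(i,j)$ with $j\in\cN_i$ the \emph{channel} into $i$ from $j$. Agent $i$ stores $u_i=(u_{ij})_{j\in\cN_i}$, from which it computes
\begin{equation}\label{sub}
y_i=\arg\min_{y\in\mathbb Y_i}\Big\{f_i(y)+\frac12\sum_{j\in\cN_i}\|u_{ij}+G_{ij}(y)\|^2\Big\}
\end{equation}
and
\begin{equation}\label{defF}
\cF(u)_{ji}:=u_{ij}+2G_{ij}(y_i)\quad(j\ne i),\qquad \cF(u)_{ii}:=-u_{ii}-2G_{ii}(y_i).
\end{equation}
The iteration $u^{k+1}=\cF(u^k)$ is the network form of the Peaceman-Rachford (PR) splitting method \cite{PDMM}, and the channels $(i,i)$ carry its semi-proximal terms. In the two-block case, PR splitting with such terms converges ergodically \cite{EPR}. Its Halpern version (HPR) has an $O(1/k)$ Karush-Kuhn-Tucker (KKT) residual \cite{HPR}. These results concern synchronous iterations, each of which lasts as long as its slowest computation or transmission.

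An asynchronous \emph{schedule} is a sequence of events $k=1,2,\dots$, each activating one agent. At an event $k$ of agent $i$, the newest message that $i$ holds from a neighbor $j$ was produced at an event $\pi_j(k)<k$ of $j$. We put $\pi_j(k)=0$ if there is none. Thus $\pi_j$ is nondecreasing along the events of $i$. Messages may be delayed, reordered or lost, except that a message to oneself arrives at once. The schedule is \emph{totally asynchronous} \cite{BT} if every agent has infinitely many events, along which each $\pi_j(k)$ tends to infinity. We study Algorithm \ref{alg}, in which every agent keeps a virtual clock $t_i$ and stamps its messages with it.

\begin{algorithm}[ht]
\caption{A time-stamped PR splitting method for COP \eqref{primal}}\label{alg}
\begin{algorithmic}[1]
\State Input: an anchor $u^0$, lookaheads $m_{ij}>0$ and a horizon $T\in(0,\infty]$. Set $u=u^0$ and all $t_i=0$.
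\For{each event, with active agent $i$,}
\State Step 1. For $j\in\cN_i$, read the newest message $(s_{ij},v_{ij})$ from $j$, taken as $(0,u^0_{ij})$ if there is none. Optionally increase $m_{ij}$. Choose $t^+$ such that
\[t_i<t^+\le\min\big\{T,\ \min_{j\in\cN_i}(s_{ij}+m_{ij})\big\},\]
or go to Step 4 if this is impossible.
\State Step 2. For $j\in\cN_i$, put $\theta_{ij}=(t^+-t_i)/(s_{ij}+m_{ij}-t_i)$ and
\[u_{ij}\leftarrow\big[(1-\theta_{ij})\,t_iu_{ij}+\theta_{ij}\,(s_{ij}v_{ij}+m_{ij}u^0_{ij})\big]/t^+ .\]
Then set $t_i\leftarrow t^+$.
\State Step 3. Compute $y_i$ by \eqref{sub}.
\State Step 4. Send $(t_i,\cF(u)_{ji})$ to each $j\in\cN_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

Step 2 takes a convex combination of the stored value, the newest message and the anchor, so no message history is kept. We consider two rules for Step 1.
\begin{itemize}
\item[(F)] \emph{Fixed lookaheads.} The $m_{ij}$ never change, and $t^+$ is as large as allowed.
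\item[(A)] \emph{Adaptive lookaheads.} The agents share a physical clock with ticks $1,2,\dots$, and each is activated at most once per tick. Initially $m_{ij}=1$. An agent with $t_i<T$ takes for $t^+$ the smaller of $T$ and the physical time, and sets $m_{ij}\leftarrow\max\{m_{ij},t^+-s_{ij}\}$.
\end{itemize}
Under (A), no agent waits for a message. Under (F), with $m_{ij}=1$ and all agents in lock step, the algorithm is the HPR iteration $u^{k+1}=\frac k{k+1}\cF(u^k)+\frac1{k+1}u^0$.

It is classical that asynchrony can destroy convergence. A linear iteration with matrix $A$ converges under all schedules only if the entrywise absolute value $|A|$ has spectral radius below one \cite{CM}. Hendrickson and Hale \cite{HH} exhibited related failures for a primal-dual method, and Appendix \ref{app} does so for PR splitting with any fixed relaxation factor. Asynchronous splitting methods have therefore relied on random activation \cite{Iutzeler}, on step sizes that depend on the delays \cite{LP,ARock,WYLYS}, or on bounded delays together with a global projection step \cite{CE}. Delay-free parameters are available for a master-worker scheme with randomly sampled blocks \cite{DEGAS} and for penalized consensus problems \cite{WLMJ}. A synchronizer \cite{Awerbuch} makes any method safe, but in the long run it proceeds at the pace of the slowest link. The closest results that avoid this loss are those of Even, Hendrikx and Massouli\'e \cite{EHM}, for smooth strongly convex problems with known delay bounds, and of Zhang and Jaillet \cite{ZJ}, for update periods fixed in advance. We know of no such speedup for general COPs under unknown, time-varying delays. Nor do we know of a sharp description of the accuracy that a given schedule permits.

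This paper addresses both questions, assuming a KKT point and strongly convex subproblems.
\begin{itemize}
\item For every schedule and all admissible choices in Step 1, the KKT residual obeys an explicit $O(1/T)$ bound once all clocks reach a finite horizon $T$ (Theorem \ref{thm:rate}). Under (A), the constant is a weighted sum over the links of their largest delays (Corollary \ref{cor:delay}).
\item For $T=\infty$, the iterates converge to a KKT point under (F) with total asynchrony, and under (A) with bounded delays (Corollary \ref{cor:conv}).
\item For every finite causal schedule, (F) with lookaheads tuned in advance is optimal within a factor arbitrarily close to two among dimension-free guarantees. The comparison covers all randomized methods with boundedly many proximal calls per event (Theorem \ref{thm:opt}). For constant delays with no faster detours, (A) achieves this factor as $T\to\infty$ without any tuning (Remark \ref{rem:const}).
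\end{itemize}

The starting point is the ergodic estimate in \cite[Proposition 1]{EPR}, which controls running sums of PR iterates although the iterates may oscillate forever. A running sum can be cut into pieces of any length, so two agents need not agree on what one iteration is. The products $t_iu_{ij}$ play the role of these sums, as suggested by the coincidence of ergodic and Halpern iterates for affine maps \cite{Rel}. We use the Halpern form because plain averages lack a uniform $O(1/k)$ KKT residual bound \cite{Fail}. Three further ingredients have precedents: wave variables for stability under constant delays \cite{AS,HCIL}, running sums as protection against lost messages \cite{HVD}, and lookahead in distributed simulation \cite{ChandyMisra}.

Section \ref{sec:2} analyzes the iteration for general non-expansive maps, and Section \ref{sec:3} specializes it to COP \eqref{primal}. Section \ref{sec:4} proves the lower bound. Section \ref{sec:5} collects conclusions and limitations.

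\paragraph{Notation.} We write $\cF_i(u_i):=(\cF(u)_{ji})_{j\in\cN_i}$ for the output of agent $i$, and $\Fix\cF$ for the fixed point set of $\cF$. The operator $\cM$ multiplies the component $u_\alpha$ by $m_\alpha$, and $\langle u,v\rangle_\cM=\langle u,\cM v\rangle$. The norms $\|\cdot\|_\cM$ and $\|\cdot\|_{\cM^{-1}}$ are defined accordingly. We put $\psi(\mu,w):=\|w\|^2/\mu$ for $\mu>0$ and $\psi(0,0):=0$. This function is positively homogeneous and subadditive.

\section{Convergence of the time-stamped fixed-point iteration}\label{sec:2}

Throughout this section, the $\cF_i$ are arbitrary non-expansive maps such that $\Fix\cF\ne\emptyset$, and Step 3 means evaluating $\cF_i$. Fix $u^*\in\Fix\cF$. Since Step 2 commutes with translations, we may assume in the following definitions and in all proofs that $u^*=0$.

Consider a channel $\alpha=(i,j)$. Let $U_\alpha$ be the piecewise linear path through $(0,0)$ and the successive points $(t_i,t_iu_\alpha)$ produced by agent $i$. Let $V_\alpha$ be the piecewise linear path through $(0,0)$ and the successive points $(t_j,t_j\cF(u)_\alpha)$ produced by agent $j$. At any moment of the run, define
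\[
Q_\alpha:=\int_0^{t_i}\|U_\alpha'\|^2,\qquad P_\alpha:=\int_0^{t_j}\|V_\alpha'\|^2,
\]
\[
E_\alpha:=m_\alpha\|u^0_\alpha\|^2+P_\alpha-Q_\alpha,\qquad E_i:=\sum_{j\in\cN_i}(Q_{ij}-P_{ji}).
\]
Each channel has one sender and one receiver, so
\begin{equation}\label{conserve}
\sum_\alpha E_\alpha+\sum_iE_i=\|u^0\|_\cM^2 .
\end{equation}
The \emph{buffer} of $\alpha$ is the pair
\[
\mu_\alpha:=s_\alpha+m_\alpha-t_i\ge0,\qquad w_\alpha:=V_\alpha(s_\alpha)+m_\alpha u^0_\alpha-U_\alpha(t_i).
\]
The next lemma shows that every term on the left of \eqref{conserve} is nonnegative, whatever the schedule.

\begin{lemma}\label{lem}
The following statements hold between events and after Step 1 of any event.
\begin{enumerate}
\item[(a)] For every channel $\alpha=(i,j)$,
\begin{equation}\label{buffer}
Q_\alpha+\psi(\mu_\alpha,w_\alpha)\le m_\alpha\|u_\alpha^0\|^2+\int_0^{s_\alpha}\|V_\alpha'\|^2 ,
\end{equation}
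and hence $\psi(\mu_\alpha,w_\alpha)\le E_\alpha$. This remains true if $s_\alpha$ is replaced by $t_j$ everywhere. Step 2 increases $Q_\alpha$ by $\theta_\alpha\psi(\mu_\alpha,w_\alpha)$.
\item[(b)] For every agent $i$, $E_i\ge t_i\big(\|u_i\|^2-\|\cF_i(u_i)\|^2\big)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Initially, \eqref{buffer} is an equality. Three operations change its terms.

Increasing $m_\alpha$ by $\nu$ adds $(\nu,\nu u_\alpha^0)$ to the buffer. By subadditivity, $\psi$ grows by at most $\nu\|u^0_\alpha\|^2$.

Reading a stamp $s'>s_\alpha$ adds $(s'-s_\alpha,V_\alpha(s')-V_\alpha(s_\alpha))$ to the buffer. By subadditivity and the Cauchy-Schwarz inequality, $\psi$ grows by at most $\int_{s_\alpha}^{s'}\|V_\alpha'\|^2$. The same computation with $s'=t_j$ proves the assertion about $t_j$.

Finally, Step 2 can be written as
\begin{equation}\label{chord}
\big(t^+-t_i,\ U_\alpha(t^+)-U_\alpha(t_i)\big)=\theta_\alpha(\mu_\alpha,w_\alpha),\qquad\theta_\alpha\in(0,1].
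\end{equation}
It adds $\theta_\alpha\psi(\mu_\alpha,w_\alpha)$ to $Q_\alpha$ and multiplies the buffer by $1-\theta_\alpha$. The left side of \eqref{buffer} is therefore unchanged. This proves (a).

For (b), expanding the squares gives, for $0\le t<t'$ and any vectors $p,p'$,
\[
\frac{\|t'p'-tp\|^2}{t'-t}=t'\|p'\|^2-t\|p\|^2+\frac{tt'}{t'-t}\|p'-p\|^2 .
\]
Apply this identity to two consecutive inputs of $\cF_i$ and to the corresponding outputs, and subtract. The last terms contribute a nonnegative amount because $\cF_i$ is non-expansive. Summing over the updates of agent $i$ yields the first inequality in (b). The second holds because $\cF_i(0)=0$.
\end{proof}

\begin{proposition}\label{prop:rate}
Let each $\cF_i$ be non-expansive and let $u^*\in\Fix\cF$. Consider any schedule and any admissible choices in Step 1. If all clocks have reached $T<\infty$, then the current $u$ and $\cM$ satisfy
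\begin{enumerate}
\item[(a)] $\|\cF(u)-u\|_{\cM^{-1}}\le\frac2T\|u^0-u^*\|_\cM$;
\item[(b)] $\|u-u^*\|^2-\|\cF(u)-u^*\|^2\le\frac1T\|u^0-u^*\|_\cM^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
With $s_\alpha$ replaced by $t_j=T$, the buffer of $\alpha$ is $\big(m_\alpha,\ T(\cF(u)-u)_\alpha+m_\alpha u_\alpha^0\big)$. Lemma \ref{lem} and \eqref{conserve} give
\[
\|T(\cF(u)-u)+\cM u^0\|_{\cM^{-1}}^2+T\big(\|u\|^2-\|\cF(u)\|^2\big)\le\|u^0\|_\cM^2 .
\]
Both terms on the left are nonnegative. This proves (b), and (a) follows from the triangle inequality.
\end{proof}

In lock step with $\cM$ equal to the identity, part (a) is the tight Halpern bound of Lieder \cite{Lieder}. We next let the algorithm run forever.

\begin{theorem}\label{thm:conv}
Let each $\cF_i$ be non-expansive, let $\Fix\cF\neq\emptyset$, and let $T=\infty$. Suppose that the lookaheads change only finitely often and that all clocks tend to infinity. Then $u$ converges to the point of $\Fix\cF$ nearest to $u^0$ in the norm $\|\cdot\|_\cM$ of the final lookaheads. Moreover, $\|\cF(u)-u\|=O(1/\min_it_i)$.
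\end{theorem}

\begin{proof}
The set $\Fix\cF$ is closed and convex. Take the nearest point as $u^*=0$, and consider only events after the last change of the lookaheads. Put
\[
\bar E:=\|u^0\|^2_\cM,\qquad\underline m:=\min_\alpha m_\alpha,\qquad\overline m:=2\max_\alpha m_\alpha .
\]
By Lemma \ref{lem}, every partial sum of the left side of \eqref{conserve} lies in $[0,\bar E]$. We always have $t_i\le s_{ij}+m_{ij}\le t_j+m_{ij}$. Hence $\mu_\alpha\le\overline m$, and each clock increment is at most $\overline m$. As the graph is connected, the differences between the clocks are also bounded.

\medskip\noindent
\emph{Claim 1. There is a constant $C$ with $\|U(t')-U(t)\|\le C(1+|t'-t|)$ for all $t,t'\ge0$.}

Call a stretch of consecutive events \emph{short} if the clocks advance by at most $\underline m/2$ in total during it. Consider a short stretch with initial clocks $t_l^0$, and a channel $\alpha=(i,j)$.

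Suppose first that $t_j^0\ge t_i^0$. The updates of $i$ that use a stamp $s_\alpha\le t_j^0$ come before the others. By \eqref{buffer}, together they increase $Q_\alpha$ by at most the initial value of $E_\alpha$, which is at most $\bar E$. Every other update has $\mu_\alpha\ge\underline m/2$, so the corresponding $\theta_\alpha$ sum to at most one. By Lemma \ref{lem}(a), these updates also add at most $\bar E$. Thus $Q_\alpha$ grows by at most $2\bar E$.

Suppose next that $t_j^0<t_i^0$, and let $S:=\{l\mid t^0_l\le t_j^0\}$. Add the $E_l$ with $l\in S$ and the $E_\beta$ of all channels whose sender is in $S$. The result lies in $[0,\bar E]$, and up to a constant it equals
\[
\sum_{\beta\text{ entering }S}Q_\beta-\sum_{\beta\text{ leaving }S}Q_\beta .
\]
The first case applies to each channel entering $S$, the channel $\alpha$ leaves $S$, and no $Q_\beta$ decreases. Hence $Q_\alpha$ grows by at most $(2n+1)\bar E$, where $n$ is the number of channels.

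A single event adds at most $\bar E$ to $Q_\alpha$. A stretch with total advance $A$ splits into at most $1+2A/\underline m$ groups, each consisting of a short stretch and at most one more event. Between the last moment with $t_i\le t$ and the first with $t_i\ge t+1$, the total advance is bounded independently of $t$. Therefore $\sup_t\int_t^{t+1}\|U'_\alpha\|^2<\infty$, and Claim 1 follows.

\medskip\noindent
\emph{Claim 2. For each channel, $Z_\alpha(t):=U_\alpha(t+m_\alpha)-V_\alpha(t)-m_\alpha u_\alpha^0\to0$ as $t\to\infty$.}

Fix $\alpha=(i,j)$ and put $W(t):=V_\alpha(t-m_\alpha)+m_\alpha u_\alpha^0$ for $t\ge m_\alpha$. Number the updates of $i$ by $l=0,1,\dots$. Let update $l$ move the clock from $a_{l-1}$ to $a_l$, and let $b_l$ be its value of $s_\alpha+m_\alpha$. Then $a_l\le b_l\le a_{l-1}+\overline m$, and $b_l$ is nondecreasing.

Let $\Gamma_l$ be the continuous path that equals $U_\alpha$ on $[0,a_{l-1}]$, equals $W$ on $[b_l,\infty)$, and is affine in between. By \eqref{chord}, $\Gamma_l=U_\alpha$ on all of $[0,a_l]$. Consequently, for $l\ge1$, the path $\Gamma_l$ is obtained by replacing $\Gamma_{l-1}$ with its chord over $[a_{l-1},b_l]$. The slope of the chord is the mean slope, so for any $b\ge b_l$,
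\[
D_l:=\int_0^\infty\|\Gamma_l'-\Gamma_{l-1}'\|^2=\int_0^b\|\Gamma_{l-1}'\|^2-\int_0^b\|\Gamma_l'\|^2 .
\]
Take $b=b_N$ and evaluate $P_\alpha,Q_\alpha$ after update $N$. Then
\[
\sum_{l=1}^ND_l\le\int_0^{b_0}\|\Gamma_0'\|^2+P_\alpha-Q_\alpha\le\int_0^{b_0}\|\Gamma_0'\|^2+\bar E ,
\]
so $\sum_lD_l<\infty$.

The difference $\Gamma_l-\Gamma_{l-1}$ vanishes outside $(a_{l-1},b_l)$ and is affine on $[a_{l-1},b_{l-1}]$. Its norm is therefore largest on $[b_{l-1},b_l]$, where it is at most $\sqrt{(b_l-b_{l-1})D_l}$. For $t>b_0$, we have $U_\alpha(t)-W(t)=\sum_{l\ge1}(\Gamma_l-\Gamma_{l-1})(t)$. Only indices with $a_{l-1}<t<b_l$ contribute. Their intervals $[b_{l-1},b_l]$ do not overlap and lie in $[t-\overline m,t+\overline m]$. The Cauchy-Schwarz inequality now gives
\[
\|U_\alpha(t)-W(t)\|^2\le2\overline m\sum_{l:\,b_l>t}D_l\to0 ,
\]
which proves Claim 2.

\medskip
Set $\bar u(t):=U(t)/t$ for $t\ge1$. By the two claims, $\bar u$ is bounded and $V(t)=U(t)+O(1)$. Let $a\le t\le a'$ be consecutive clock values of agent $i$, and write $V^i:=(V_{ji})_{j\in\cN_i}$. Since $V^i(a)=a\cF_i(\bar u_i(a))$ and $\bar u(a)=\bar u(t)+O(1/t)$, we obtain
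\begin{equation}\label{areg}
\cF(\bar u(t))-\bar u(t)=O(1/t).
\end{equation}
All cluster points of $\bar u(t)$ thus lie in $\Fix\cF$. As $0$ is the $\cM$-projection of $u^0$ onto this set,
\begin{equation}\label{limsup}
\limsup_{t\to\infty}\ \langle u^0,\bar u(t)\rangle_\cM\le0 .
\end{equation}
Writing $t=(1-\lambda)a+\lambda a'$, we also have
\[
\|V^i(t)\|^2\le(1-\lambda)\|U_i(a)\|^2+\lambda\|U_i(a')\|^2\le\|U_i(t)\|^2+\tfrac14\|U_i(a')-U_i(a)\|^2 .
\]
Hence $\|V(t)\|^2\le\|U(t)\|^2+O(1)$. The function $\Phi(t):=\sum_\alpha\int_t^{t+m_\alpha}\|U_\alpha\|^2$ therefore satisfies
\[
\Phi'(t)=\|V(t)+\cM u^0+Z(t)\|^2-\|U(t)\|^2\le2t\langle u^0,\bar u(t)\rangle_\cM+o(t).
\]
By \eqref{limsup}, $\Phi(t)=o(t^2)$. Claim 1 gives $\Phi(t)=t^2\|\bar u(t)\|_\cM^2+O(t)$, so $\bar u(t)\to0$. Finally, the stored iterate equals $\bar u(t)+O(1/t)$ with $t=\min_it_i$. Together with \eqref{areg}, this proves both assertions.
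\end{proof}

\section{Asynchronous convergence of the PR splitting method}\label{sec:3}

A pair $(y^*,x^*)$ is a KKT point of COP \eqref{primal} if
\begin{equation}\label{KKT}
0\in\partial f_i(y_i^*)+\sum_{e=\{i,j\}\in\cE}B_{ij}^*x_e^*\quad(i\in\cV),\qquad g_e(y^*)=0\quad(e\in\cE).
\end{equation}
We use the network versions of the two assumptions in \cite{EPR}. Let $\Sigma_{f_i}$ be a self-adjoint positive semidefinite operator, possibly zero, such that $f_i-\frac12\langle\cdot,\Sigma_{f_i}\cdot\rangle$ is convex.

\begin{assumption}\label{as1}
COP \eqref{primal} has a KKT point.
\end{assumption}
\begin{assumption}\label{as2}
For each $i$, the operator $\Sigma_{f_i}+\sum_{j\in\cN_i\setminus\{i\}}B_{ij}^*B_{ij}+\cT_i$ is positive definite.
\end{assumption}

Assumption \ref{as2} can always be met by the choice of $\cT_i$. It makes \eqref{sub} strongly convex, so $y_i$ is a Lipschitz function of $u_i$. Put $\xi_{ij}:=u_{ij}+G_{ij}(y_i)$, and define the local multipliers $x_{ij}:=\sqrt\sigma\,\xi_{ij}$ for $j\ne i$. The optimality condition of \eqref{sub} is
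\begin{equation}\label{opt}
0\in\partial f_i(y_i)+\sum_{j\in\cN_i\setminus\{i\}}B_{ij}^*x_{ij}+\sqrt{\cT_i}\,\xi_{ii},
\end{equation}
where the last term is absent if $\cT_i=0$.

Let the set $\cL$ of \emph{links} consist of the edges and one loop at each agent with $\cT_i\ne0$. An edge has two channels and a loop has one. Define $r_e\ge0$ by
\[
r_e^2:=\sigma\|g_e(y)\|^2+\sigma^{-1}\|x_{ij}-x_{ji}\|^2\ \text{ for }e=\{i,j\},\qquad
r_e^2:=2\|\xi_{ii}\|^2\ \text{ for the loop at }i .
\]
These numbers bound the KKT residual. Indeed, take $x_e=(x_{ij}+x_{ji})/2$ in \eqref{KKT}. By \eqref{opt}, each edge at $i$ contributes at most $\frac{\sqrt\sigma}2\|B_{ij}\|r_e$ to the error in the $i$-th inclusion, and the loop contributes at most $\|\sqrt{\cT_i}\|r_e/\sqrt2$.

\begin{proposition}\label{prop:equiv}
Under Assumption \ref{as2}, each $\cF_i$ is non-expansive, and
\begin{equation}\label{res}
\sum_{\alpha\text{ channel of }e}\|(\cF(u)-u)_\alpha\|^2=2r_e^2\qquad(e\in\cL).
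\end{equation}
Every fixed point of $\cF$ yields a KKT point $(y,x)$. Conversely, every KKT point yields the fixed point given by $u_{ij}^*=x_e^*/\sqrt\sigma-G_{ij}(y_i^*)$ and $u_{ii}^*=-G_{ii}(y_i^*)$.
\end{proposition}

\begin{proof}
We have $u_{ij}=\xi_{ij}-G_{ij}(y_i)$ and $\cF(u)_{ji}=\pm(\xi_{ij}+G_{ij}(y_i))$. For two inputs $u_i,u_i'$, this gives
\begin{equation}\label{mono}
\|u_i-u_i'\|^2-\|\cF_i(u_i)-\cF_i(u_i')\|^2=-4\sum_{j\in\cN_i}\langle\xi_{ij}-\xi_{ij}',G_{ij}(y_i)-G_{ij}(y_i')\rangle .
\end{equation}
The right side is nonnegative by \eqref{opt} and the monotonicity of $\partial f_i$. Moreover,
\[
(\cF(u)-u)_{ij}=\xi_{ji}-\xi_{ij}+\sqrt\sigma\,g_e(y)\quad(j\ne i),\qquad(\cF(u)-u)_{ii}=-2\xi_{ii}.
\]
The parallelogram law gives \eqref{res}. The remaining assertions follow by comparing \eqref{opt} and \eqref{res} with \eqref{KKT}.
\end{proof}

Under rule (A), the \emph{age} of a message is the physical time at which it is read minus the time of the event that produced it. A missing message counts as produced at time zero. Ages thus include computation time, transmission time and the effect of lost messages.

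\begin{corollary}\label{cor:conv}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and $T=\infty$. Use either rule (F) with a totally asynchronous schedule, or rule (A) with bounded ages and infinitely many events for each agent. Then, for any $\sigma>0$, there is a KKT point such that $y_i\to y_i^*$ for all $i$ and $x_{ij},x_{ji}\to x_e^*$ for all $e=\{i,j\}\in\cE$.
\end{corollary}

\begin{proof}
Under (F), suppose that all clocks have reached a value $t$. Eventually all stamps read are at least $t$, so all clocks reach $t+\min_\alpha m_\alpha$. Hence the clocks tend to infinity. Under (A), the clocks follow the physical time, and the lookaheads are bounded nondecreasing integers. In both cases Theorem \ref{thm:conv} applies. The result follows from Proposition \ref{prop:equiv} and the continuity of $u_i\mapsto y_i$.
\end{proof}

To state the complexity, fix a KKT point with associated fixed point $u^*$. Let $R_e\ge0$ satisfy
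\[
R_e^2\ge\frac12\sum_{\alpha\text{ channel of }e}\|u^0_\alpha-u_\alpha^*\|^2\qquad(e\in\cL).
\]
For $u^0=0$ and an edge $e=\{i,j\}$, this condition reads
\begin{equation}\label{Re}
R_e^2\ge\sigma^{-1}\|x_e^*\|^2+\sigma\|B_{ij}y_i^*-c_e/2\|^2 .
\end{equation}
The objective error is $h(y):=\sum_i\big(f_i(y_i)-f_i(y_i^*)\big)$.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. Run Algorithm \ref{alg} under any schedule until all clocks equal $T<\infty$. Let $m_e$ be an upper bound for the lookaheads on link $e$, and put $\Delta^2:=\sum_{e\in\cL}m_eR_e^2$. Then
\[
\sum_{e\in\cL}\frac{r_e^2}{m_e}\le\frac{4\Delta^2}{T^2},\qquad
\sum_{e\in\cL}R_er_e\le\frac{2\Delta^2}T,\qquad
0\le h(y)+\sum_{e\in\cE}\langle x_e^*,g_e(y)\rangle\le\frac{\Delta^2}{2T}.
\]
If $u^0=0$, then also $|h(y)|\le5\Delta^2/(2T)$.
\end{theorem}

\begin{proof}
We have $\|u^0-u^*\|_\cM^2\le2\Delta^2$. By \eqref{res}, $\|\cF(u)-u\|^2_{\cM^{-1}}\ge2\sum_er_e^2/m_e$. Proposition \ref{prop:rate}(a) gives the first bound, and the Cauchy-Schwarz inequality gives the second.

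The lower bound on the objective follows from \eqref{KKT}. For the upper bound, \eqref{opt} yields
\[
h(y)\le-\sum_i\sum_{j\in\cN_i}\langle\xi_{ij},G_{ij}(y_i)-G_{ij}(y_i^*)\rangle .
\]
Write $\xi=\xi^*+(\xi-\xi^*)$, where $\xi^*_{ij}=x_e^*/\sqrt\sigma$ and $\xi_{ii}^*=0$. By \eqref{mono},
\[
h(y)+\sum_{e\in\cE}\langle x_e^*,g_e(y)\rangle\le\tfrac14\big(\|u-u^*\|^2-\|\cF(u)-u^*\|^2\big).
\]
Proposition \ref{prop:rate}(b) bounds the right side by $\Delta^2/(2T)$. If $u^0=0$, then $|\langle x_e^*,g_e(y)\rangle|\le R_er_e$ by \eqref{Re}, and the last assertion follows.
\end{proof}

\begin{corollary}\label{cor:delay}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and use rule (A) with a finite horizon $T$. Let $\tau_e\ge1$ bound the ages of the messages read on link $e$ during the run. Once each agent has been activated at or after physical time $T$, Theorem \ref{thm:rate} holds with $m_e=\tau_e$. In particular,
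\[
\sum_{e\in\cL}R_er_e\le\frac2T\sum_{e\in\cL}\tau_eR_e^2 .
\]
\end{corollary}

\begin{proof}
Each stamp is the smaller of $T$ and the physical time of its event. Hence $t^+-s_{ij}$ is at most the age of the message, and the lookaheads on $e$ never exceed $\tau_e$.
\end{proof}

Rule (A) uses neither $\tau_e$ nor $R_e$. If all $R_e$ equal $R>0$, the mean of the $r_e$ is at most $2\bar\tau R/T$, where $\bar\tau$ is the mean of the $\tau_e$.

\begin{remark}
The method can be restarted from its output, as in \cite{EPR}. Suppose that the lookaheads are fixed and that the outputs satisfy an error bound $\dist_\cM(u,\Fix\cF)\le\kappa\|\cF(u)-u\|_{\cM^{-1}}$. By Proposition \ref{prop:rate}(a), each completed run with $T=4\kappa$ then at least halves the $\cM$-distance to $\Fix\cF$.
\end{remark}

\section{Near-optimality for every causal schedule}\label{sec:4}

We now compare Algorithm \ref{alg} with all methods that run on the same schedule. In this section, $\cT_i=0$ and $u^0=0$.

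A \emph{finite causal schedule} is a finite sequence of events, at least one for each agent, with a strict partial order $\prec$. The order is compatible with the numbering and totally orders the events of each agent. The relation $k'\prec k$ means that the information produced at $k'$ is available at $k$. Accordingly, $\pi_j(k)$ is the last event $k'\prec k$ of agent $j$, or $0$ if there is none. In other words, a message is forwarded whenever a detour is faster than the direct link. No forwarding is needed if the agents communicate along the edges of a tree.

A \emph{$q$-call method} knows the schedule and all data except the functions $f_i$, and it may use shared randomness. At each of its events, agent $i$ sees everything computed at the $\prec$-earlier events. It may then call an oracle up to $q$ times. Each call returns the minimizer of $f_i+\varphi$ for a strongly convex quadratic $\varphi$ of the agent's choice. At its last event, the agent outputs a point $y_i$. Algorithm \ref{alg} under (F) is a $1$-call method.

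A \emph{blocking walk} $\omega$ consists of a walk $i_0,\dots,i_N$ in the graph and numbers $0=k_0<k_1<\dots<k_N$, with $N\ge1$, such that
\[
k_N\text{ is the last event of }i_N,\qquad k_{l-1}=\pi_{i_{l-1}}(k_l)\quad(l=1,\dots,N).
\]
Informally, a computation that must visit $i_0,\dots,i_N$ in this order cannot finish within the schedule. There are finitely many blocking walks. Let $n_e(\omega)$ count the traversals of $e$ by $\omega$. For given $R_e>0$, linear programming duality gives
\begin{equation}\label{LP}
\begin{aligned}
\Lambda&:=\min\Big\{\sum_em_eR_e^2\ \Big|\ m\ge0,\ \sum_en_e(\omega)m_e\ge1\text{ for all }\omega\Big\}\\
&\phantom{:}=\max\Big\{\sum_\omega\beta_\omega^2\ \Big|\ \beta\ge0,\ \sum_\omega n_e(\omega)\beta_\omega^2\le R_e^2\text{ for all }e\Big\},
\end{aligned}
\end{equation}
where the dual variables are written as squares. Note that $0<\Lambda<\infty$. Let $\mathcal P(R)$ be the class of COPs on the given graph, in all dimensions, that satisfy Assumption \ref{as2} and have a KKT point satisfying \eqref{Re}.

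\begin{theorem}\label{thm:opt}
Fix a finite causal schedule, $\sigma>0$, numbers $R_e>0$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] There are lookaheads, depending only on the schedule, $R$ and $\epsilon$, for which rule (F) with $T=1$ gives
\[
\sum_{e\in\cE}R_e\sqrt\sigma\|g_e(y)\|\le\sum_{e\in\cE}R_er_e\le(2+\epsilon)\Lambda
\]
on every problem in $\mathcal P(R)$.
\item[(b)] For every $q$ and every $q$-call method, there is a problem in $\mathcal P(R)$ on which, with probability at least $1-\epsilon$, either some output $y_i$ lies outside $\dom f_i$ or
\[
\sum_{e\in\cE}R_e\sqrt\sigma\|g_e(y)\|\ge(1-\epsilon)\Lambda .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $m_{ij}=m_{ji}=m_e$. Under (F), the clock of agent $i$ after its event $k$ is
\[
t(k)=\min\big\{1,\ \min_{j\in\cN_i}\big(t(\pi_j(k))+m_{ij}\big)\big\},\qquad t(0):=0.
\]
Unrolling this recursion shows that all clocks end at $1$ if $m$ is feasible in \eqref{LP}. Add a small positive number to each entry of an optimal $m$, and apply Theorem \ref{thm:rate}.

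(b) Chains of hidden directions are a standard device for lower bounds \cite{ArjShamir,Woodworth}. We place one chain along each blocking walk, with amplitudes $\beta_\omega$ that are optimal in \eqref{LP}. Let $\eta>0$ and an integer $d$ be chosen later.

\emph{The instance.} Let $\mathbb X_e$ be an orthogonal sum of copies of $\mathbb R^d$, one for each traversal of $e$ by a blocking walk. Let $y_i=(y_{ij})_{j\in\cN_i}$ with $y_{ij}\in\mathbb X_{\{i,j\}}$. Put $B_{ij}y_i=y_{ij}/\sqrt\sigma$ and $c_e=0$. Then Assumption \ref{as2} holds, and $\sqrt\sigma g_e(y)=y_{ij}+y_{ji}$.

In each copy of $\mathbb R^d$, draw an independent uniform unit vector. For a given walk $\omega$, denote the vector of its $l$-th traversal by $z_l$, and put
\[
a_l(y):=\langle y_{i_{l-1}i_l},z_l\rangle,\qquad b_l(y):=-\langle y_{i_li_{l-1}},z_l\rangle\qquad(l=1,\dots,N).
\]
Assign to agent $i_l$ the constraint $C_l$, where
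\[
C_0:\ a_1(y)\ge\beta_\omega,\qquad C_l:\ a_{l+1}(y)\ge b_l(y)-2\eta\quad(1\le l<N).
\]
The constraint $C_l$ involves only $y_{i_l}$. Let $\varrho^2:=\sum_eR_e^2$. Let $f_i$ be the indicator function of the set of all $y_i$ with $\|y_i\|\le\varrho$ that satisfy every constraint assigned to $i$.

Define $y^*$ by placing $\beta_\omega z_l$ in $y^*_{i_{l-1}i_l}$ and $-\beta_\omega z_l$ in $y^*_{i_li_{l-1}}$ for every traversal. Then
\[
a_l(y^*)=b_l(y^*)=\beta_\omega,\qquad g_e(y^*)=0,\qquad\|y^*_{ij}\|^2=\sum_\omega n_e(\omega)\beta_\omega^2\le R_e^2 .
\]
Thus $(y^*,0)$ is a KKT point, and the problem belongs to $\mathcal P(R)$.

\emph{What the method can learn.} Consider a modified run with the same randomness. In it, for every walk, the oracle ignores $C_l$ at the events $k\le k_l$ of agent $i_l$.

The vector $z_l$ occurs only in $C_{l-1}$ and, if $l<N$, in $C_l$. The modified oracle uses $C_{l-1}$ only at events of $i_{l-1}$ after $k_{l-1}=\pi_{i_{l-1}}(k_l)$. It uses $C_l$ only at events of $i_l$ after $k_l$. None of these events is $\preceq k_l$. Hence everything computed at events $\preceq k_l$ in the modified run is independent of $z_l$.

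If a vector $p$ is independent of $z_l$, Chebyshev's inequality gives
\begin{equation}\label{cheb}
\Pr\big(\|p\|\le\varrho,\ |\langle p,z_l\rangle|>\eta\big)\le\frac{\varrho^2}{d\eta^2}.
\end{equation}
Consider an oracle answer for which $C_l$ is ignored. Then $1\le l<N$, and its event $k$ satisfies $k\preceq k_l\prec k_{l+1}$. The answer has norm at most $\varrho$, and it is independent of $z_l$ and of $z_{l+1}$. By \eqref{cheb}, it violates $C_l$ with probability at most $2\varrho^2/(d\eta^2)$. Likewise, the output of agent $i_N$ is independent of $z_N$.

The numbers of calls and constraints are bounded independently of $d$. So for large $d$, the following hold with probability at least $1-\epsilon$:
\begin{itemize}
\item every modified answer satisfies the constraints that were ignored;
\item for every walk, the output satisfies $\|y_{i_N}\|>\varrho$ or $b_N(y)\le\eta$.
\end{itemize}
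In that case each modified answer is also the true answer. By induction over the calls, the two runs coincide.

\emph{The residual.} In the same case, suppose that $y_i\in\dom f_i$ for all $i$. Then, for every walk,
\[
\sum_{l=1}^N\langle y_{i_{l-1}i_l}+y_{i_li_{l-1}},z_l\rangle
=a_1(y)-b_N(y)+\sum_{l=1}^{N-1}\big(a_{l+1}(y)-b_l(y)\big)\ge\beta_\omega-2N\eta .
\]
Let $\zeta_e$ be the sum of the vectors $\beta_\omega z_l$ over all traversals of $e$. These vectors are orthogonal, so $\|\zeta_e\|\le R_e$. Multiply the last display by $\beta_\omega$ and sum over the walks. Writing $N(\omega)$ for the length of $\omega$, we obtain
\[
\sum_eR_e\sqrt\sigma\|g_e(y)\|\ge\sum_e\langle\sqrt\sigma g_e(y),\zeta_e\rangle\ge\Lambda-2\eta\sum_\omega N(\omega)\beta_\omega .
\]
Choose $\eta$ so that the right side is at least $(1-\epsilon)\Lambda$, and then choose $d$ as above. By averaging, some fixed choice of the unit vectors has the required property.
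\end{proof}

\begin{remark}\label{rem:const}
Let each agent be activated at the times $1,\dots,T$, and let each edge have a constant integer delay $\tau_e\ge1$ that no detour improves. Put $\tau_{\max}:=\max_e\tau_e$. Going back and forth on $e$ gives a blocking walk of length $\lceil T/\tau_e\rceil$. Hence
\[
\Lambda\ge\sum_e\frac{R_e^2}{\lceil T/\tau_e\rceil}\ge\frac1{T+\tau_{\max}}\sum_e\tau_eR_e^2 .
\]
By Corollary \ref{cor:delay}, rule (A) is optimal within the factor $2(1+\tau_{\max}/T)$, although it knows neither the delays nor the $R_e$.

A synchronous method completes only $\lceil T/\tau_{\max}\rceil$ rounds in this time. Theorem \ref{thm:opt}(b), applied to these rounds, shows that its worst-case residual is at least $\tau_{\max}\sum_eR_e^2/(T+\tau_{\max})$. With equal $R_e$, one very slow link and large $T$, rule (A) improves on every synchronous $q$-call method by a factor approaching $|\cE|/2$.
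\end{remark}

\section{Conclusion}\label{sec:5}

We showed that the energy of the running sums behind the PR splitting method remains under control when agents exchange them at arbitrary times. Under Assumptions \ref{as1} and \ref{as2}, this gave convergence under total asynchrony for fixed lookaheads. With a shared physical clock, it gave a method without waiting whose rate depends on an average of the largest delays of the links. The duality \eqref{LP} then showed that tuned lookaheads are optimal, within a factor arbitrarily close to two, for every finite causal schedule.

The explicit constants hold at a horizon fixed in advance, and we have not tested the method numerically. The tuning in Theorem \ref{thm:opt}(a) uses the whole schedule and the numbers $R_e$. It remains open how closely an online rule can match it on schedules whose delays vary widely over time.

\appendix
\section{An analytical example of divergence without time stamps}\label{app}

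The direct asynchronous version of relaxed PR splitting lets the active agent $i$ set
\[
u_{ij}\leftarrow(1-\rho/2)\,u_{ij}+(\rho/2)\,\cF(u)_{ij}\qquad(j\in\cN_i),
\]
with $\rho\in(0,2]$. It can fail even when all messages arrive instantly.

\begin{example}
Take $\sigma=1$ and $\cT_i=0$, and consider the scalar problem
\[
\min\ \delta_{\{0\}}(y_2)\qquad\text{s.t.}\qquad y_0+y_1=0,\quad2y_0+y_2=0,
\]
where $\delta_{\{0\}}$ is the indicator function of $\{0\}$. Assumptions \ref{as1} and \ref{as2} hold. Write $(a,b)=(u_{01},u_{02})$. By \eqref{sub} and \eqref{defF},
\[
\cF(u)_{10}=\frac{3a-4b}5,\qquad\cF(u)_{20}=\frac{-4a-3b}5,\qquad\cF(u)_{01}=-u_{10},\qquad\cF(u)_{02}=u_{20}.
\]
Let $\rho=2$, and activate the agents periodically in the order $0,1,0,2$. Record $(a,b)$ after the first event of each period. One period multiplies this vector by
\[
\frac1{25}\begin{pmatrix}-15&20\\12&-31\end{pmatrix},
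\]
which has the eigenvalue $-(23+4\sqrt{19})/25<-1$. For almost every initial point, the recorded vectors and their ergodic averages therefore grow exponentially.

Now let $\rho\in(0,2)$, and repeat each activation $K$ times in a row. This replaces the weight $\rho/2$ by $1-(1-\rho/2)^K$, which tends to one as $K\to\infty$. The spectral radius of the period map on $u$ depends continuously on this weight, so it exceeds one for large $K$.
\end{example}

Thus no fixed $\rho\in(0,2]$ is safe for all periodic schedules. Algorithm \ref{alg} under (F) converges on each of them by Corollary \ref{cor:conv}.

\end{document}
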